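# The Monte Carlo error of plug-in diffusion samplers is $K^{-2/d}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a density on $\mathbb R^d$ can be evaluated, its diffused score can be estimated by a ratio of two averages over $K$ Gaussian draws. Dai, Fan, Gu and Mukherjee (2025) build their CINDES simulator on this estimator, and state that it adds a total variation error of order $K^{-1/2}$, up to logarithms. We determine the true error. For densities bounded above and below on the unit cube, its worst-case order is $K^{-2/d}$ for every $d\ge3$, with constants free of the dimension. The stated bound can therefore be improved for $d\le3$, is tight for $d=4$, and fails for $d\ge5$. We compute the leading term exactly, and show that it persists for a smooth, strongly log-concave product target. Finally, conditioning the draws on the cube gives an error of exact order $1/K$ in every dimension.

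## 1 Introduction

A diffusion sampler needs the score of the target at every noise level. If the target density can be evaluated, the score is a ratio of two Gaussian expectations, and both can be replaced by averages over $K$ draws. No score network has to be trained.

This idea appears in the Schrödinger–Föllmer sampler (Huang et al., 2021), reverse diffusion Monte Carlo (Huang et al., 2024), model-based diffusion (Pan et al., 2024) and, in gradient form, iterated denoising energy matching (Akhound-Sadegh et al., 2024). He et al. (2024) use rejection sampling in place of the ratio. The closest analysis is by Vacher et al. (2025), who bound the query complexity from above by a polynomial in the inverse accuracy, of degree linear in $d$. A single self-normalized estimate is well understood (Agapiou et al., 2017; Chatterjee and Diaconis, 2018). Recent lower bounds for diffusion sampling count calls to a score oracle (Xun and Price, 2026; Kou and Wang, 2026). We know of no result that identifies how the output error of the plug-in sampler depends on $K$.

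The question matters for CINDES (Dai et al., 2025). That method fits a density on $[0,1]^d$ by classification, with squared error $\delta_{\rm stat}$, and passes it to the plug-in sampler. Its main sampling theorem states that $K\asymp\delta_{\rm stat}^{-1}$ draws preserve the statistical rate. If so, a low-dimensional structure in the target would remove $d$ from the exponents of both the sample size and the simulation cost.

There is an obstacle. At signal-to-noise ratio $\lambda$, a draw lands in the cube with probability at most $\lambda^{d/2}$. The sampler thus sees almost nothing of the target until $\lambda\approx K^{-2/d}$. This alone does not settle the question, because the backward process forgets early errors and fresh draws average out. One has to follow the bias through to the output.

### 1.1 Our contribution

1. We prove matching bounds of order $K^{-2/d}$ on the output error for all $d\ge3$ and all $K$ (Theorem 1). Accuracy $\varepsilon$ requires $(\Theta(1)/\varepsilon)^{d/2}$ draws per step, even as the time grid is refined.
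2. We find the leading term (Theorem 2). The output is the target multiplied by a linear function, whose coefficient is an explicit integral over Poisson processes. The formula also covers targets with Gaussian tails.
3. We deduce that the total variation guarantee of the CINDES simulator holds for $d\le4$ and fails for $d\ge5$, already for product densities (Corollary 1). The results of Dai et al. on explicit estimation are unaffected.
4. We show that truncated Gaussian draws give an error of exact order $1/K$, with no dependence on $d$ (Theorem 3). This is the square of the rate originally claimed.

The proofs use the stochastic localization form of diffusion models (Eldan, 2013; Montanari, 2023; Benton et al., 2024) and the weak-error expansion of Talay and Tubaro (1990).

**Organization.** Section 2 describes the sampler, Section 3 states the results, and Section 4 gives two examples. All proofs are in the Appendix.

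**Notation.** We write $\mathsf{TV}(p,q)=\|p-q\|_1$. The Euclidean norm is $|x|$, and $x^{(1)}$ is the first coordinate of $x$. The standard normal density on $\mathbb R^k$ is $\phi_k$, and $\phi=\phi_d$. Unless stated otherwise, $c,C>0$ depend only on the constant $c_1$ below.

## 2 The Plug-in Sampler

### 2.1 Setup

Fix $c_1>1$ and let $\mathcal Y=[0,1]^d$. We consider two classes of probability densities:
$$
\mathcal P=\{p:\ c_1^{-1}\mathbf 1_{\mathcal Y}\le p\le c_1\mathbf 1_{\mathcal Y}\},\qquad 
\mathcal G=\{p:\ c_1^{-1}\phi\le p\le c_1\phi\}.
$$
They correspond to the uniform and Gaussian reference distributions of CINDES. We omit covariates, since the sampler runs at a fixed covariate value. Our hard instances in $\mathcal P$ are
$$
p_\pm(y)\propto e^{\pm\theta y^{(1)}}\mathbf 1_{\mathcal Y}(y),\qquad \theta=\min\{1,\log c_1\}.
$$

### 2.2 Background

Let $m_t=e^{-t}$ and $\sigma_t^2=1-m_t^2$. For $Y\sim p$ and an independent $U\sim N(0,I)$, write $\mathsf F_tp$ for the density of $Y_t=m_tY+\sigma_tU$. We extend $\mathsf F_t$ linearly to $L^1$. The score of $\mathsf F_tp$ is
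$$
s_p(y,t)=(m_ta-y)/\sigma_t^2,\qquad a=\mathbb E[Y\mid Y_t=y].
$$

### 2.3 The method

Draw independent $U_1,\dots,U_K\sim N(0,I)$ and form the *probes* $V_k=(y-\sigma_tU_k)/m_t$. The plug-in score is
$$
\hat s=-\frac1{\sigma_t}\frac{\sum_kU_k\,p(V_k)}{\sum_kp(V_k)}=\frac{m_t\hat a-y}{\sigma_t^2},\qquad 
\hat a=\frac{\sum_kV_k\,p(V_k)}{\sum_kp(V_k)}. \tag{1}
$$
Take a grid $T=t_0>\dots>t_M=\delta$, and put $m_i=m_{t_i}$, $\sigma_i=\sigma_{t_i}$ and $\alpha_i=m_i^2/m_{i+1}^2$. Start from $y_0\sim N(0,I)$. With fresh probes and fresh $W_i\sim N(0,I)$ at each step, set
$$
y_{i+1}=\frac{y_i+(1-\alpha_i)\hat s(y_i,t_i)}{\sqrt{\alpha_i}}+\sqrt{1-\alpha_i}\,\frac{\sigma_{i+1}}{\sigma_i}W_i. \tag{2}
$$
Let $q_p$ be the density of $y_M$. The displays in Dai et al. differ from (1) and (2) in a sign and some scale factors. We read these as misprints, and use the consistent score formula and the standard DDPM update.

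For $p\in\mathcal P$, call a probe in $\mathcal Y$ a *hit*. If there is no hit, (1) is $0/0$. A *rule* then assigns to $\hat a$ a point of $\mathcal Y$, where the true $a$ lies. This point may depend on the step, the state and the probes, but not on $p$. The *reference rule* uses the value of $a$ for the uniform density.

We also study *confined probes*, which are drawn from the law of $V_k$ conditioned on $V_k\in\mathcal Y$. Their coordinates are independent univariate truncated normals.

## 3 Theory

Put $\lambda_i=m_i^2/\sigma_i^2$, $h_i=\lambda_{i+1}-\lambda_i$ and $\kappa=\max_ih_i/\lambda_i$.

**Condition 1** (Time grid). $T\ge1$, $\delta\le1/10$ and $\kappa\le1$.

We assume this throughout. Discretization and initialization enter through
$$
\Delta=d\kappa\log\frac1{\kappa\delta}+\sqrt d\,e^{-T}.
$$
The grid of Dai et al. has $\kappa=O((T+\log(1/\delta))/M)$. The first term then has the known order $d/M$, up to logarithms (Li and Yan, 2024).

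We begin with the score. The following bound holds for any way of combining the evaluations, and also for quasi-Monte Carlo nodes.

**Proposition 1** (Score error). *Let $t$ satisfy $m_t^2/\sigma_t^2=K^{-2/d}$, and fix any $U_1,\dots,U_K\in\mathbb R^d$. Let $\tilde s_p(y)$ be any function of $y$ and $p(V_1),\dots,p(V_K)$. Then*
$$
\max_{p\in\{p_+,p_-\}}\int|\tilde s_p(y)-s_p(y,t)|^2\,\mathsf F_tp(y)\,dy\ge cK^{-2/d}.
$$

**Remark 1.** For $d\ge3$ this contradicts the score bound $O(d^2\log^2K/(K\sigma_t^2))$ of Dai et al. Their proof bounds the empirical denominator from below by the minimum of the density, which is valid only if the probes lie in the cube. Extending the fitted density by positive values does not help. For $p\equiv1$ on $\mathbb R^d$, the output of (2) is Gaussian with variance at least $e^{2(T-\delta)}$ in each coordinate.

A Girsanov argument takes the square root of the integrated score error, which suggests a total variation error of $K^{-1/d}$. The truth is the square of this.

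**Theorem 1** (Output error). *Use Gaussian probes and the reference rule. For all $d,K\ge1$,*
$$
\mathsf{TV}(q_{p_+},\mathsf F_\delta p_+)\ge cK^{-\min\{1,\,2/d\}}-C\Delta .
$$
*For every $p\in\mathcal P$,*
$$
\mathsf{TV}(q_p,\mathsf F_\delta p)\le C\Delta+C\begin{cases}K^{-2/d}+K^{-3/4}\log(1/\delta),&d\ge3,\\ K^{-1}\log^3(K/\delta),&d\le2.\end{cases}
$$

The constants do not depend on $d$. In particular, if $K=e^{O(d)}$ and $\Delta\to0$, the error stays bounded away from zero.

The next result identifies the leading term, for an arbitrary rule and for both classes. Let $\mu_p$ be the mean of $p$, and let $\Pi_\nu$ be a Poisson process on $\mathbb R^d$ with constant intensity $\nu$. Define
$$
\mu_p(\nu)=\mathbb E\,\frac{\sum_{x\in\Pi_\nu}x\,p(x)}{\sum_{x\in\Pi_\nu}p(x)},\qquad 
\zeta_p=\frac{4\pi}d\Big(1-\frac2d\Big)^{-d/2}\int_0^\infty\nu^{2/d-1}\{\mu_p(\nu)-\mu_p\}\,d\nu .
$$
When the denominator vanishes, the ratio is given a value $\mu_\varnothing\in\mathcal Y$. This happens only for $p\in\mathcal P$.

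**Theorem 2** (Leading term). *Fix $d\ge3$ and let $K\to\infty$. Let the rule and the grid depend on $K$, with $\delta\to0$, $\Delta=o(K^{-2/d})$ and $M+e^T+1/\delta\le K^{O(1)}$. There are points $\mu_\varnothing\in\mathcal Y$, depending on $K$ but not on $p$, such that*
$$
\sup_{p\in\mathcal P\cup\mathcal G}\Big\|q_p-\mathsf F_\delta\big[\,p\cdot\{1+K^{-2/d}\langle\,\cdot-\mu_p,\zeta_p\rangle\}\big]\Big\|_1=o(K^{-2/d}).
$$
*If the exact score is supplied whenever there is no hit, the same holds with $\mu_\varnothing=\mu_p$.*

A change in the probes removes the dimension from the Monte Carlo error.

**Theorem 3** (Confined probes). *With confined probes, for all $d,K\ge1$,*
$$
\frac cK-C\Delta\le\sup_{p\in\mathcal P}\mathsf{TV}(q_p,\mathsf F_\delta p)\le\frac CK+C\Delta .
$$

**Remark 2.** These lower bounds concern the plug-in score. Sampling from $\mathcal P$ or $\mathcal G$ is not hard in itself, since rejection from the reference density is exact and takes $c_1$ evaluations on average. The plug-in sampler therefore suffers the curse of dimensionality on targets that are easy for other methods.

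## 4 Examples and Convergence Rates

### 4.1 A product density on the cube

The implicit-estimator theorem of Dai et al. takes $K,M\asymp\delta_{\rm stat}^{-1}$, $\delta\asymp\delta_{\rm stat}$ and a logarithmic horizon. We take $T\asymp\log(1/\delta_{\rm stat})$ with $e^{-2T}\le\delta_{\rm stat}$. Call a fitted function $\hat p$ *admissible* for $p_0$ if it vanishes outside $\mathcal Y$, lies between two fixed positive constants on $\mathcal Y$, and satisfies $\|\hat p-p_0\|_2^2\le\delta_{\rm stat}$. The explicit CINDES estimator, restricted to $\mathcal Y$, is admissible with high probability.

**Corollary 1.** *Fix $d$, use Gaussian probes with this tuning, and let $\delta_{\rm stat}\to0$.*

*(a) If $d\le4$ and $p_0\in\mathcal P$ is Lipschitz on $\mathcal Y$, the reference rule gives $\mathsf{TV}(q_{\hat p},p_0)=O(\delta_{\rm stat}^{1/2})$ for every admissible $\hat p$.*

*(b) If $d\ge5$, then for every rule and all small $\delta_{\rm stat}$ there is $p_0\in\{p_+,p_-\}$ such that $\mathsf{TV}(q_{\hat p},p_0)\asymp\delta_{\rm stat}^{2/d}$ for every admissible $\hat p$.*

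The densities $p_\pm$ are products of smooth univariate factors. They belong to the factorizable classes of Dai et al. for every order $d^\star$ and smoothness $\beta$. With the network size prescribed for those classes, the explicit estimator has rate $n^{-\beta/(2\beta+d^\star)}$. For $d\ge5$ the simulator has rate
$$
n^{-\frac4d\cdot\frac{\beta}{2\beta+d^\star}},
$$
both up to logarithms. The ambient dimension is back in the exponent. By Theorem 3, confined probes keep the Monte Carlo error at the explicit rate with only $K\asymp n^{\beta/(2\beta+d^\star)}$.

### 4.2 A smooth, nearly Gaussian density

The phenomenon does not depend on the boundary of the cube or on the case $0/0$. Let $\chi\ge0$ be smooth and nonincreasing on $[0,\infty)$, equal to $1$ near zero, and compactly supported. For small $\epsilon>0$ define
$$
f\big(w+\epsilon\chi(|w|)\big)=\phi_1(w),\qquad p_\circ=f\otimes\phi_{d-1}.
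$$
The superlevel sets of $f$ are translates of those of $\phi_1$, so $f$ is a density. It equals $\phi_1$ outside a bounded interval. For small $\epsilon$, the density $p_\circ$ lies in $\mathcal G$ and is smooth and strongly log-concave.

**Corollary 2.** *In the setting of Theorem 2, $K^{2/d}\,\mathsf{TV}(q_p,\mathsf F_\delta p)$ has a finite positive limit for $p=p_\circ$. The same is true for $p=p_+$ when the exact score is supplied at every step without a hit.*

## Appendix A: Preliminary Results

Throughout, $\lambda_*=K^{-2/d}$ and $v_i=\sigma_i^2=1/(1+\lambda_i)$. We drop the index $i$ when a single step is considered.

### A.1 A change of variables

Put $\eta_i=m_iy_i/\sigma_i^2$. Substituting (1) in (2) gives
$$
\eta_{i+1}=\eta_i+h_i\hat a_i+\sqrt{h_i}\,W_i,\qquad V_k=\eta/\lambda-U_k/\sqrt\lambda. \tag{3}
$$
The exact counterpart is $\eta_i^*=\lambda_iY+B(\lambda_i)$, where $Y\sim p$ and $B$ is an independent Brownian motion. The variable $\eta_i^*$ has the law of $m_iY_{t_i}/\sigma_i^2$. Given $\eta_0^*,\dots,\eta_i^*$ with $\eta_i^*=\eta$, the law of $Y$ is
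$$
\pi^p(dx)\propto p(x)\exp\{\langle\eta,x\rangle-\lambda_i|x|^2/2\}\,dx,
$$
and its mean is $a$. So $\eta^*$ is a Markov chain that obeys (3), with $\hat a_i$ replaced by a draw from $\pi^p$.

Let $\pi$ be the same measure for the reference density, $\mathbf 1_{\mathcal Y}$ or $\phi$. It is a product of truncated normal or normal laws, with variances at most $2v$. Since $c_1^{-2}\pi\le\pi^p\le c_1^2\pi$,
$$
\operatorname{Cov}_{\pi^p}(Y)\preceq CvI,\qquad |\operatorname{Cov}_{\pi^p}(g(Y),Y)|\le C\sqrt{v\operatorname{Var}_{\pi^p}g}. \tag{4}
$$
Convexity of relative entropy and Pinsker's inequality give $\mathsf{TV}(\mathsf F_Tp,\phi)\le C\sqrt d\,e^{-T}$. For $p\in\mathcal P$ we therefore start (3) from $\eta_0^*$. This changes the output law by at most $C\Delta$.

### A.2 The weak error

A *test sequence* is a family $u_i(\eta)=\mathbb E[u_M(\eta_M^*)\mid\eta_i^*=\eta]$ with $|u_M|\le1$. For example, $u_i=\int g\,d\pi^p$ is one whenever $|g|\le1$. Define
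$$
\bar u_i(x)=\mathbb E\,u_{i+1}(x+\sqrt{h_i}W_i),\qquad \gamma_i=\nabla\bar u_i(\eta_i+h_ia_i),\qquad b_i=\mathbb E[\hat a_i\mid\eta_i]-a_i,
$$
and let $e_i=\mathbb E[u_{i+1}(\eta_{i+1})\mid\eta_i]-u_i(\eta_i)$. Telescoping gives
$$
\mathbb E\,u_M(\eta_M)-\mathbb E\,u_M(\eta_M^*)=\sum_{i<M}\mathbb E\,e_i+O(\Delta). \tag{5}
$$
The supremum of the left side over test sequences is $\mathsf{TV}(q_p,\mathsf F_\delta p)$.

**Lemma 1.** *Let $\omega_i=v_i+(\lambda_M-\lambda_i)^{-1}$. Every test sequence satisfies $|\nabla\bar u_i|^2+\|\nabla^2\bar u_i\|_{\rm op}\le C\omega_i$ and*
$$
|e_i-h_i\langle\gamma_i,b_i\rangle|\le Ch_i^2\omega_i\big(dv_i+\mathbb E[|\hat a_i-a_i|^2\mid\eta_i]\big).
$$
*Moreover, $h_i\omega_i\le2$, and $\omega_i\le2$ when $\lambda_i\le1$. Finally,*
$$
\sum_ih_i\sqrt{v_i\omega_i}\le C\log(1/\delta),\qquad d\sum_ih_i^2v_i\omega_i\le C\Delta.
$$

*Proof.* Convolving a function bounded by $1$ with $N(0,rI)$ gives first and second directional derivatives at most $r^{-1/2}$ and $2/r$. Let $r=\lambda_M-\lambda_{i+1}$. If $r<h_i$, then $h_i\ge(\lambda_M-\lambda_i)/2$, and we apply this fact to $\bar u_i$ directly. Otherwise $r\ge(\lambda_M-\lambda_i)/2$, and we write
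$$
u_{i+1}(\eta)=\int G(\eta+rx)\,\pi^p(dx),\qquad G=u_M*N(0,rI). \tag{6}
$$
The first two derivatives of $\pi^p$ with respect to $\eta$, in a unit direction $z$, are $\langle z,x-a\rangle\pi^p$ and $(\langle z,x-a\rangle^2-\operatorname{Var}\langle z,Y\rangle)\pi^p$. By (4), their $L^1$ norms are at most $C\sqrt{v_i}$ and $Cv_i$. The product rule gives the derivative bounds.

Next, $e_i=\mathbb E\,\bar u_i(\eta+h\hat a)-\mathbb E_{\pi^p}\bar u_i(\eta+hY)$. Expanding both terms around $\eta+ha$ gives the second claim.

The bounds on $\omega_i$ follow from $h_iv_i\le\kappa$ and $\lambda_M\ge4$. Since $\lambda_{i+1}\le2\lambda_i$, the sums may be compared with integrals. This gives $\sum h_iv_i\le C\log(1/\delta)$, and
$$
\sum_i\frac{h_i\sqrt{v_i}}{\sqrt{\lambda_M-\lambda_i}}\le C\int_0^1\frac{dx}{\sqrt{x(1-x)}},\qquad 
\sum_i\frac{h_i^2v_i}{\lambda_M-\lambda_i}\le C\int_0^1\min\Big\{\frac1x,\frac{\kappa}{1-x}\Big\}dx\le C\kappa\log\frac e\kappa .
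$$
The last two claims follow. ∎

### A.3 The bias on the cube

Let $p\in\mathcal P$. Given the state, let $\rho$ be the probability that one probe hits, let $N$ be the number of hits, and put $w=\mathbb E[1/\max(N,1)\mid\eta]$. For confined probes, $N=K$ and $w=1/K$.

**Lemma 2.** *Under the reference rule, or with confined probes, $\mathbb E[|\hat a-a|^2\mid\eta]\le Cdv$ and*
$$
|b|\le Cw\int_{1/c_1}^{c_1}\big|\operatorname{Cov}_{\pi^p}(\mathbf 1\{p(Y)>x\},Y)\big|\,dx\le Cw\sqrt v .
$$
*For $p=p_+$ we also have $b^{(1)}\le-cw\operatorname{Var}_{\pi^p}(Y^{(1)})$.*

*Proof.* Given $N=j\ge1$, the hits are independent with law $\pi$. Let $S$ be the sum of $p$ over $j-1$ of them, and put $r_j(x)=j\,(\int p\,d\pi)\,\mathbb E(x+S)^{-1}$. By exchangeability, $\mathbb E[\hat a\mid N=j]=\mathbb E_{\pi^p}[Y\,r_j(p(Y))]$ and $\mathbb E_{\pi^p}r_j(p(Y))=1$. Hence
$$
\mathbb E[\hat a\mid N=j]-a=\operatorname{Cov}_{\pi^p}\big(r_j(p(Y)),Y\big),\qquad \frac{c_1^{-3}}j\le-r_j'\le\frac{c_1^3}j\ \text{ on }[c_1^{-1},c_1]. \tag{7}
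$$
Under the reference rule, $N=0$ gives the same mean as $N=1$.

The bound on $|b|$ follows from $r_j(p)=r_j(1/c_1)+\int r_j'(x)\mathbf 1\{p>x\}dx$ and (4). For $p_+$, the function $r_j(p(y))$ depends only on $y^{(1)}$ and has slope at most $-c/j$. The identity $\operatorname{Cov}(g(X),X)=\frac12\mathbb E(g(X)-g(X'))(X-X')$, with $X'$ an independent copy of $X$, gives the last claim.

For the second moment, the normalized weights are at most $c_1^2/j$. By Jensen's inequality, $\mathbb E|\hat a-a|^2\le c_1^2\,\mathbb E_\pi|Y-a|^2\le Cdv$, also when $N=0$. ∎

### A.4 The number of hits

Under any rule, each $\hat a_i$ lies in the convex set $\mathcal Y$. Summing (3) therefore gives
$$
\eta_i=\lambda_i\bar Y_i+\sqrt{\lambda_i}\,\xi_i,\qquad \bar Y_i\in\mathcal Y,\qquad \xi_i=B(\lambda_i)/\sqrt{\lambda_i}\sim N(0,I), \tag{8}
$$
for a Brownian motion $B$. Here $\bar Y_i$ and $\xi_i$ are dependent. Even so, (8) controls the hits under the sampler's own law, with no change of measure.

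**Lemma 3.** *For Gaussian probes, any rule and $0<\alpha<1$,*
$$
\prod_{j=1}^d\frac{\min(1,\sqrt{\lambda_i})\,\phi_1(\xi_i^{(j)})}{e\,(1+|\xi_i^{(j)}|)}\le\rho_i\le\Big(\frac{\lambda_i}{2\pi}\Big)^{d/2},\qquad 
\mathbb E\,w_i\le2\Big(\frac C{1-\alpha}\Big)^d\Big(\frac{\lambda_*}{\min(1,\lambda_i)}\Big)^{\alpha d/2}.
$$

*Proof.* The upper bound on $\rho$ is the maximum of the probe density. By (8), a probe is $\bar Y+(\xi-U)/\sqrt\lambda$. Its $j$th coordinate lies in $[0,1]$ exactly when $U^{(j)}$ lies in a certain interval of length $\sqrt\lambda$ containing $\xi^{(j)}$. Take a subinterval that contains $\xi^{(j)}$ and has length $\min(1,\sqrt\lambda)/(1+|\xi^{(j)}|)$. On it, $\phi_1\ge\phi_1(\xi^{(j)})/e$. This gives the lower bound.

Since $N$ is binomial, $w\le\min\{1,2/(K\rho)\}\le2(K\rho)^{-\alpha}$. Now use the independence of the coordinates of $\xi$ and the bound $\int(1+|x|)\phi_1(x)^{1-\alpha}dx\le C/(1-\alpha)$. ∎

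Take $\alpha=4/5$ and $d\ge3$. Since $w\le1$, there is an absolute constant $C_0$ such that
$$
\mathbb E\,w_i\le2\min\Big\{1,\frac{C_0\lambda_*}{\min(1,\lambda_i)}\Big\}^{2d/5},\qquad \frac{2d}5\ge\frac65. \tag{9}
$$

## Appendix B: Proofs of the Non-asymptotic Bounds

### B.1 Proof of Proposition 1

Let $y\sim\mathsf F_t\mathbf 1_{\mathcal Y}$. The set of $y$ with at least one hit has volume at most $Km_t^d$. Its probability is thus at most $Km_t^d(2\pi\sigma_t^2)^{-d/2}=(2\pi)^{-d/2}<0.4$. Also $\mathbb P(|\eta^{(1)}|\le3)\ge0.95$, because $\lambda=\lambda_*\le1$.

So on a set of probability at least $1/2$ we have both $\tilde s_{p_+}=\tilde s_{p_-}$ and $|\eta^{(1)}|\le3$. There, the two values of $a^{(1)}$ differ by the integral, over tilts in $[-\theta,\theta]$, of the posterior variance of $Y^{(1)}$. This variance is at least $c$, since the posterior density of $Y^{(1)}$ is bounded above and below on $[0,1]$. Hence $|s_{p_+}-s_{p_-}|^2\ge cm_t^2/\sigma_t^4\ge c\lambda_*$ on this set. The claim follows from $\mathsf F_tp_\pm\ge e^{-1}\mathsf F_t\mathbf 1_{\mathcal Y}$ and the triangle inequality. ∎

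### B.2 Proof of Theorem 1

By (5) and Lemmas 1 and 2, every test sequence satisfies
$$
\mathbb E\,u_M(\eta_M)-\mathbb E\,u_M(\eta_M^*)=\sum_ih_i\,\mathbb E\langle\gamma_i,b_i\rangle+O(\Delta). \tag{10}
$$

*Step 1. Lower bound.* Take $p=p_+$ and $u_i=\mathbb E_{\pi^p}Y^{(1)}$. Since $\pi^p$ is a product measure, $u_i$ depends only on $\eta^{(1)}$, and its derivative is $\operatorname{Var}_{\pi^p}(Y^{(1)})$. So $\gamma_i^{(1)}\ge0$, and the other coordinates of $\gamma_i$ vanish. By Lemma 2, every term of the sum in (10) is nonpositive. Errors made at different times therefore cannot cancel.

Suppose that $\lambda_i\le1$. By (8), $|\eta_i^{(1)}|\le3$ with probability at least $0.95$. On this event, $\operatorname{Var}_{\pi^p}(Y^{(1)})\ge c$ and $\gamma_i^{(1)}\ge c$, as in Section B.1. Thus $\langle\gamma_i,b_i\rangle\le-cw_i$ there.

We always have $w_i\ge1/K$. If $\lambda_i\le\lambda_*$, then $K\rho_i<0.4$ by Lemma 3, so $w_i\ge1/2$. For $x\le1$ we have $\sum_{\lambda_i\le x}h_i\ge x-\lambda_0$, and $\lambda_0\le C\Delta$. Taking $x=1$ and $x=\lambda_*$ shows that (10) is at most $-c\max\{1/K,\lambda_*\}+C\Delta$.

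*Step 2. Upper bound.* By Lemmas 1 and 2, the sum in (10) is at most $C\sum_ih_i\sqrt{v_i\omega_i}\,\mathbb E\,w_i$.

Let $d\ge3$. We may assume that $K\ge C_0^{8d}$, since otherwise $\lambda_*\ge C_0^{-16}$ and the bound is trivial. By (9), the steps with $\lambda_i\le1$ contribute at most
$$
C\int_0^\infty\min\{1,2C_0\lambda_*/\lambda\}^{6/5}d\lambda\le C\lambda_* .
$$
The other steps have $\mathbb E\,w_i\le2C_0^{2d/5}K^{-4/5}\le2K^{-3/4}$. They contribute at most $CK^{-3/4}\log(1/\delta)$.

For $d\le2$ we may assume that $K\ge8$. Take $\alpha=1-1/\log K$ in Lemma 3. Then $\mathbb E\,w_i\le CK^{-1}(\log K)^2\min(1,\lambda_i)^{-\alpha}$. Since $\int_0^1\lambda^{-\alpha}d\lambda=\log K$, the claim follows in the same way. ∎

### B.3 Proof of Theorem 3

Step 1 above, with $w_i=1/K$, gives the lower bound. For the upper bound, assume that $\Delta\le1$ and define
$$
\mathcal E=\sup\sum_ih_i\,\mathbb E|\gamma_i|^2,\qquad \mathcal B=\sum_ih_i\,\mathbb E|b_i|^2 .
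$$
The supremum is over test sequences, and it is finite by Lemma 1. Lemmas 1 and 2 and the Cauchy–Schwarz inequality give
$$
\sum_i\mathbb E|e_i|\le\sqrt{\mathcal E\mathcal B}+C\Delta. \tag{11}
$$

*Step 1. Bounding $\mathcal E$ in terms of $\mathcal B$.* Gaussian integration by parts and Bessel's inequality give $\operatorname{Var}u_{i+1}(x+\sqrt{h_i}W_i)\ge h_i|\nabla\bar u_i(x)|^2$. Apply this at $x=\eta_i+h_i\hat a_i$ and use the Hessian bound of Lemma 1:
$$
\operatorname{Var}\big(u_{i+1}(\eta_{i+1})\mid\eta_i\big)\ge\tfrac12h_i|\gamma_i|^2-Cdh_i^3\omega_i^2v_i .
$$
The last terms sum to at most $C\Delta$, because $h_i\omega_i\le2$. The expected variances sum to
$$
\sum_i\mathbb E\big[u_{i+1}(\eta_{i+1})^2-(u_i(\eta_i)+e_i)^2\big]\le1+2\sum_i\mathbb E|e_i| .
$$
With (11), we obtain $\mathcal E\le C+4\sqrt{\mathcal E\mathcal B}$.

*Step 2. Bounding $\mathcal B$ in terms of $\mathcal E$.* For the test sequence $u_i=\pi^p\{p>x\}$, the gradient $\nabla u_i$ is the covariance that appears in Lemma 2. Differentiating $u_i(\eta)=\mathbb E_{\pi^p}\bar u_i(\eta+h_iY)$ gives
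$$
\nabla u_i=\mathbb E_{\pi^p}\nabla\bar u_i(\eta+h_iY)+\operatorname{Cov}_{\pi^p}\big(\bar u_i(\eta+h_iY),Y\big).
$$
By Lemma 1 and (4), $|\nabla u_i(\eta_i)-\gamma_i|\le Ch_i\omega_i\sqrt{dv_i}$. Hence $\sum_ih_i\mathbb E|\nabla u_i(\eta_i)|^2\le2\mathcal E+C$ for every $x$. Lemma 2 now gives $\mathcal B\le CK^{-2}(\mathcal E+1)$.

*Step 3. Conclusion.* The two steps give $\mathcal E\le C+CK^{-1}(\mathcal E+1)$. If $K$ exceeds a constant, then $\mathcal E\le C$ and $\mathcal B\le CK^{-2}$, and (5) and (11) finish the proof. For smaller $K$ the bound is trivial. ∎

## Appendix C: Proofs for the Leading Term

In this appendix $d$ is fixed, constants may depend on it, and $K$ is large. Put
$$
x_i=m_i^2/\lambda_*,\qquad \nu_i=Km_i^d\,\phi(y_i)=x_i^{d/2}\phi(y_i).
$$
By (3), $K$ times the density of a probe at $z\in\mathbb R^d$ equals
$$
\nu\,(1+\lambda)^{d/2}\exp\{\langle\eta,z\rangle-\lambda|z|^2/2-\lambda|y|^2/2\}. \tag{12}
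$$

### C.1 One step with Gaussian tails

**Lemma 4.** *Let $p\in\mathcal G$, and condition on a state with $|y|^2\le1.6\log K$. Then*
$$
\mathbb E|\hat a-a|^2\le Cv(1+\nu^{-2/d}),\qquad |b|\le C\sqrt v\,\min\{\nu^{-1},\nu^{-1/d}\}.
$$
*Moreover, $|\hat a-my|\le C\lambda^{-1/2}$ except with probability $O(K^{-r})$, for every fixed $r$.*

*Proof.* Here $\pi=N(my,vI)$, so $|a-my|\le C\sqrt v$. Write $\hat a-a=H/S$, where $S=\sum p(V_k)$ and $H=\sum p(V_k)(V_k-a)$. We have $\mathbb ES\asymp\nu$ and $\mathbb EH=0$. Since $p$ is bounded, the inequalities of Chernoff and Rosenthal give, for $\nu\ge1$ and $r\ge2$,
$$
\operatorname{Var}S\le C\nu,\qquad \mathbb P(S<\mathbb ES/2)\le e^{-c\nu},\qquad \mathbb E|H|^r\le C_r(\nu v)^{r/2}. \tag{13}
$$
We first prove the last claim of the lemma, together with the crude bound
$$
\mathbb E|\hat a-a|^4\le Cv^2(\nu^4+\nu^{-4/d}). \tag{14}
$$

*Case $\lambda\ge1/\log K$.* Then $\nu\ge K^{0.19}$. By (13), $\mathbb P(|\hat a-a|>\sqrt v)\le C_r\nu^{-r/2}$, which gives the last claim because $v\le1/\lambda$. Also $|\hat a-my|\le(|y|+\max_k|U_k|)/\sqrt\lambda$. So the fourth moment is at most $Cv^2\log^4K$, and (14) holds.

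*Case $\lambda<1/\log K$.* Then $v\asymp1$, and $|\eta|$, $|a|$ and $\lambda|y|^2$ are bounded. Let $R=\min_k|V_k|$. Integrating (12) over a centred ball gives
$$
\mathbb P(R>r)\le e^{-c\nu r^d}\qquad\text{for }r\le\lambda^{-1/2}.
$$
Note that $\nu\lambda^{-d/2}\ge cK^{0.2}$. On the event $R>\lambda^{-1/2}$, use $R\le|V_1|$ and the Cauchy–Schwarz inequality. We obtain $\mathbb ER^4\le C\nu^{-4/d}$.

The normalized weight of $V_k$ is at most $c_1^2e^{-(|V_k|^2-R^2)/2}$. So a probe with $|V_k|>2R$ contributes at most $Ce^{-|V_k|^2/4}$ to $|\hat a|$. Therefore
$$
|\hat a|\le2R+C\sum_ke^{-|V_k|^2/4},\qquad |\hat a|\le2R+2\sqrt{\log K}+C .
$$
By (12), the sum has mean at most $C\nu$. Its terms are independent and lie in $[0,1]$, so its fourth moment is at most $C(1+\nu^4)$. The first bound thus gives (14). The second gives the last claim on the event $R\le\lambda^{-1/2}$.

For $\nu\le1$, the remaining claims follow from (14). For $\nu\ge1$, splitting on the event $S<\mathbb ES/2$ and using (13) and (14) gives $\mathbb E|\hat a-a|^2\le Cv/\nu$. Finally, $b=\mathbb E[(\hat a-a)(1-S/\mathbb ES)]$, so $|b|\le C\sqrt v/\nu$. ∎

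### C.2 Proof of Theorem 2

All estimates below are uniform in $p$, in the rule and in the test sequence.

*Step 1. Removing a rare event.* Let $J$ be an interval whose endpoints have ratio $K^{O(1)}$. Cover it by $O(\log K)$ intervals $[s,1.1s]$ and apply Lévy's maximal inequality on each. This gives
$$
\mathbb P\Big(\sup_{s\in J}|B(s)|^2/s>1.59\log K\Big)=O(K^{-0.7})=o(\lambda_*). \tag{15}
$$

Suppose that $p\in\mathcal P$. If $\lambda_i>1$ and $|\xi_i|^2\le1.59\log K$, then Lemma 3 gives $\rho_i\ge K^{-0.8}$. So the probability that some step with $\lambda_i>1$ has no hit is at most $o(\lambda_*)+Me^{-K^{0.2}}=o(\lambda_*)$. We may therefore use the reference rule at those steps. For $\lambda_i\le1$ we have $v_i\ge1/2$, so the bounds $|b|\le Cw\sqrt v$ and $\mathbb E[|\hat a-a|^2\mid\eta]\le Cv$ hold under any rule. In this case set $\tau=\infty$.

Suppose that $p\in\mathcal G$, and keep the start $y_0\sim N(0,I)$. Since $m_iy_i=v_i\eta_i$, (3) becomes
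$$
m_{i+1}y_{i+1}=m_iy_i+v_{i+1}h_i(\hat a_i-m_iy_i)+v_{i+1}\sqrt{h_i}\,W_i .
$$
Consequently
$$
y_i=\frac{B(s_i)}{m_i}+\frac1{m_i}\sum_{j<i}v_{j+1}h_j(\hat a_j-m_jy_j),\qquad s_i=m_0^2+\sum_{j<i}v_{j+1}^2h_j\le m_i^2. \tag{16}
$$
Let $\tau$ be the first index $i$ such that $|y_i|^2>1.6\log K$ or step $i-1$ violated the last bound of Lemma 4. Until such a violation, the second term in (16) is bounded by a constant, because $\sum_{j<i}v_{j+1}h_j\lambda_j^{-1/2}\le Cm_i$. By (15) and Lemma 4, $\mathbb P(\tau\le M)=o(\lambda_*)$. The same bound shows that, for fixed $0<\alpha<1$,
$$
\mathbb E[\nu_i^{-\alpha};\,i<\tau]\le Cx_i^{-\alpha d/2}. \tag{17}
$$

*Step 2. Reduction to a window.* We telescope as in (5), stopping at $\tau$. The remainders of Lemma 1 sum to $O(\Delta)$. For $\mathcal G$ this uses Lemma 4, (17) with $\alpha=2/d$, and the bound $h_i/x_i\le2\kappa\lambda_*$ for $\lambda_i\le1$. Thus
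$$
\mathbb E\,u_M(\eta_M)-\mathbb E\,u_M(\eta_M^*)=\sum_ih_i\,\mathbb E[\langle\gamma_i,b_i\rangle;\,i<\tau]+o(\lambda_*). \tag{18}
$$
By (9) for $\mathcal P$, and by Lemma 4 and (17) for $\mathcal G$,
$$
\mathbb E[|b_i|;\,i<\tau]\le C\sqrt{v_i}\,\min\{x_i^{-1/2},x_i^{-6/5}\}.
$$
So the steps with $\lambda_i>1$ contribute $O(\lambda_*^{6/5}\log K)=o(\lambda_*)$. Fix $A>1$, and call $\{i:1/A\le x_i\le A\}$ the *window*. The other steps outside the window contribute $O(\lambda_*A^{-1/5})$.

*Step 3. Limits in the window.* In the window, $\lambda_i\to0$. We consider the state, the gradient and the bias in turn.

The state $y_i$ converges in law to $N(0,I)$. For $\mathcal P$, the convergence holds in total variation. Indeed, by the chain rule applied to (3), the relative entropy of the law of $\eta_i$ with respect to $N(0,\lambda_iI)$ is at most $d\lambda_i/2$. For $\mathcal G$, we have $s_i/m_i^2\to1$ in (16). By Lemma 4 and (17), the second term of (16) has mean norm on $\{i<\tau\}$ at most $Cm_i^{-1}\sum_{j<i}h_j(1+x_j^{-1/2})\to0$. In both cases, $\eta_i\to0$ in probability.

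For the gradient, put $g(z)=\mathbb E\,u_M(\lambda_Mz+B(\lambda_M))$. Differentiating (6) gives
$$
\nabla u_{i+1}(\eta)=\mathbb E_{\pi^p}\nabla G(\eta+rY)+\operatorname{Cov}_{\pi^p}(G(\eta+rY),Y).
$$
The first term is at most $r^{-1/2}\to0$, because $\delta\to0$. As $(\eta,\lambda)\to0$, we have $G(\eta+rz)-g(z)\to0$ locally uniformly in $z$. Also $\pi^p\to p$ in total variation, with bounded second moments. Since $\nabla u_{i+1}$ is bounded, $\gamma_i-\operatorname{Cov}_p(g(Y),Y)\to0$ in probability and boundedly.

For the bias, restrict $y_i$ to a compact set. Then $\nu_i$ stays in a compact subset of $(0,\infty)$. By (12) and the Poisson approximation of the binomial law, the probes in any fixed ball are within $o(1)$ of $\Pi_{\nu_i}$ in total variation.

For $p\in\mathcal G$, the probes outside a large ball contribute arbitrarily little in mean to the numerator and denominator of $\hat a$. The denominator is bounded away from zero in probability, and $\hat a$ has bounded second moment. Hence
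$$
b_i=\mu_p(\nu_i)-\mu_p+o(1). \tag{19}
$$
For $p\in\mathcal P$, (19) holds with $\mu_\varnothing$ replaced by $\psi_i(y_i)\in\mathcal Y$, the conditional mean of the rule given the state and no hit.

The same coupling shows that the functions $\nu\mapsto\mu_p(\nu)$ are locally equicontinuous. Passing to the limit in the bias bounds gives $|\mu_p(\nu)-\mu_p|\le C\min\{\nu^{-1},\nu^{-1/d}\}$. The restriction on $y_i$ can be removed, because $b_i\mathbf 1\{i<\tau\}$ has bounded second moment in the window.

*Step 4. Summation.* Define $\mu_\varnothing$ as the average of $\psi_i(y)$, over $i$ in the window and $y\in\mathbb R^d$, with weights $h_i\exp\{-x_i^{d/2}\phi(y)\}\phi(y)\,dy$. This point lies in $\mathcal Y$ and does not depend on $p$. By the convergence in total variation, we may replace every $\psi_i$ by $\mu_\varnothing$ at a cost of $o(\lambda_*)$. If the exact score is supplied, then $\psi_i=a_i\to\mu_p$, and we take $\mu_\varnothing=\mu_p$.

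The assumption on $\Delta$ gives $\kappa\to0$ and $x_0\to0$. So the sum over the window in (18), divided by $\lambda_*$, is a Riemann sum. Letting $A\to\infty$ slowly enough with $K$, we find that (18) equals
$$
\lambda_*\Big\langle\operatorname{Cov}_p(g(Y),Y),\ \int_0^\infty\mathbb E\big[\mu_p(x^{d/2}\phi(\xi))-\mu_p\big]dx\Big\rangle+o(\lambda_*),\qquad \xi\sim N(0,I).
$$
Substitute $\nu=x^{d/2}\phi(\xi)$, so that $dx=\frac2d\phi(\xi)^{-2/d}\nu^{2/d-1}d\nu$. Since $\mathbb E\,\phi(\xi)^{-2/d}=2\pi(1-2/d)^{-d/2}$, the integral converges absolutely and equals $\zeta_p$.

Finally, $\langle\operatorname{Cov}_p(g(Y),Y),\zeta_p\rangle$ is the integral of $y\mapsto u_M(m_My/\sigma_M^2)$ against $\mathsf F_\delta[p\,\langle\cdot-\mu_p,\zeta_p\rangle]$. Taking the supremum over $u_M$ proves the theorem. ∎

### C.3 Proof of Corollary 1

The sampler is unchanged when $\hat p$ is normalized. We may thus assume that $\hat p\in\mathcal P$, for a larger $c_1$, and that $\|\hat p-p_0\|_1=O(K^{-1/2})$. The tuning gives $\Delta=O(K^{-1/2})$. Since $p_0$ has compact support and bounded variation, $\|\mathsf F_\delta p_0-p_0\|_1=O(\sqrt\delta)$. As $\mathsf F_\delta$ is a contraction on $L^1$,
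$$
\|\mathsf F_\delta\hat p-p_0\|_1=O(K^{-1/2}).
$$
Part (a) now follows from Theorem 1.

For $d\ge5$ we have $K^{-1/2}=o(\lambda_*)$, so Theorem 2 applies. For each $\nu$, the map $p\mapsto\mu_p(\nu)-\mu_p$ is Lipschitz on $\mathcal P$ in the $L^1$ norm. Dominated convergence gives $\zeta_{\hat p}-\zeta_{p_0}\to0$. Also $\mathsf F_\delta$ tends strongly to the identity on $L^1$. Therefore
$$
\mathsf{TV}(q_{\hat p},p_0)=\lambda_*\big\{\mathbb E_{p_0}|\langle Y-\mu_{p_0},\zeta_{p_0}\rangle|+o(1)\big\}.
$$
For $p_0=p_\pm$ the coordinates of $Y$ are independent, so the expectation lies between $c|\zeta_{p_0}^{(1)}|$ and $C$.

Now apply (7) with $\eta=0$ and $\lambda=0$. Given $j\ge1$ Poisson points in the cube, the bias in the first coordinate is negative for $p_+$ and positive for $p_-$. Given no points, the bias is $\mu_\varnothing-\mu_{p_\pm}$, with the same $\mu_\varnothing$ for both signs. Subtracting gives
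$$
\zeta_{p_-}^{(1)}-\zeta_{p_+}^{(1)}\ge\frac{4\pi}d\Big(1-\frac2d\Big)^{-d/2}\Gamma(2/d)\,\big(\mu_{p_+}^{(1)}-\mu_{p_-}^{(1)}\big)>0 .
$$
So one of $|\zeta_{p_\pm}^{(1)}|$ is at least a positive constant, whatever the rule. This proves (b). ∎

### C.4 Proof of Corollary 2

By Theorem 2, the limit is $\mathbb E_p|\langle Y-\mu_p,\zeta_p\rangle|$. It suffices to show that $\mu_p(\nu)^{(1)}<\mu_p^{(1)}$ for every $\nu>0$. For $p_+$ with $\mu_\varnothing=\mu_p$, this follows from (7), as in Section C.3.

For $p=p_\circ$, let $S=\sum_{x\in\Pi_\nu}p(x)$ and $F(z)=\nu\,\mathbb E[z/(z+S)]$. The derivative $F'$ is strictly decreasing. Mecke's formula for the Poisson process gives
$$
\mu_p(\nu)=\int y\,F(p(y))\,dy,\qquad \int F(p(y))\,dy=1 .
$$
Let $Z$ have density $z\mapsto\operatorname{Vol}\{p>z\}$, and let $\ell(z)$ be the first coordinate of the centroid of $\{p>z\}$. The layer-cake formula gives $\mathbb E\,F'(Z)=1$ and
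$$
\mu_p(\nu)^{(1)}-\mu_p^{(1)}=\operatorname{Cov}\big(F'(Z),\ell(Z)\big).
$$
Write $z=(2\pi)^{-d/2}e^{-R^2/2}$. For $u$ in the unit ball of $\mathbb R^{d-1}$, the slice of $\{p>z\}$ over $Ru$ is an interval with half-length $R\sqrt{1-|u|^2}$ and centre $\epsilon\chi(R\sqrt{1-|u|^2})$. Thus $\ell(z)$ is the average of these centres under a law on $u$ that does not depend on $R$. It follows that $\ell$ is continuous, nondecreasing and not constant. Since $F'$ is strictly decreasing, the covariance is strictly negative. ∎
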